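# Identification and out-of-sample guarantees for non-anticipative functional structural equation models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-risk decomposition for functional structural equation models (SEMs) covers linear systems and future shifts that are dominated by an observed shift. We show that the time order of the curves can remove both restrictions. We consider additive-noise systems whose mechanism is a non-anticipative Lipschitz map followed by a square-integrable Volterra kernel. Feedback, nonlinearity and memory are allowed. If the noise processes are independent, square integrable and of full support, then the observational distribution determines the effect of every intervention that replaces some of the equations. The noise may be nonstationary, non-Markov, rough or analytic. Without self-loops the mechanism is also determined, and with it the risk under every future shift. The result fails for kernels that are only in $L^r$ for all $r<2$. Under hidden confounding the same conclusions follow from two environments, provided that the unobserved shift has uncorrelated coordinates and injective covariance, and that either the mechanism is linear or the noise is nondegenerate Gaussian. The target itself may be shifted. We give consistent estimators over compact classes of mechanisms. In the linear confounded model with bounded kernel norm and fourth moments, the minimax increase in risk under covariate shifts is of exact order $1/\log n$.

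## 1. Introduction

A predictor is often used under conditions that differ from those in which it was trained. If the data come from a structural system, such a change can be described as an intervention on some of the equations. The future risk can then be assessed to the extent that the training data determine how the system responds.

Several methods obtain this information from heterogeneous data. Invariant causal prediction (Peters et al., 2016) and the causal Dantzig (Rothenhäusler et al., 2019) recover the equation of a target that is not itself perturbed. BackShift (Rothenhäusler et al., 2015) recovers a whole linear system with cycles and hidden confounders, and needs at least three environments. Montagna and Locatello (2026) identify acyclic nonlinear graphs with two auxiliary environments. Anchor regression (Rothenhäusler et al., 2021) and causal regularization (Kania and Wit, 2022) dispense with identification and control the worst risk over a set of shifts.

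Kennerberg and Wit (2025) developed the last approach for curves. Their model is $Z=\mathcal TZ+\epsilon+A$, where $\mathcal T$ is a linear operator and the noise $\epsilon$ and shift $A$ are square-integrable processes of arbitrary law. They express the worst risk over shifts dominated by $A$ through two observed risks, and propose nonlinear systems as a direction for further work. Domination is a strong requirement for curves: a deterministic shift is covered only if it lies in the range of a certain compact operator. To go beyond such shifts one has to learn $\mathcal T$.

When the curves are indexed by time, it is natural to require that $\mathcal T$ does not look into the future. In discrete time this leads to the g-formula (Robins, 1986; Gill and Robins, 2001), which is built from the law of the next observation given the past. In continuous time there is no next observation, and existing results supply a substitute. Hansen and Sokol (2014) use the generator of a Lévy-driven equation. Ying (2022) postulates continuous-time forms of sequential randomization and positivity. Boeken and Mooij (2026) and Pennig et al. (2026) develop do-calculus and instrumental variables for stochastic differential equations. Stationary linear feedback systems can be treated by spectral factorization (Anderson and Gevers, 1982). The noise of a functional SEM need not have any of this structure. If it is analytic, its values near time zero determine its entire future, so there are no innovations to work with. Section 2.3 shows that the time order alone may then fail to reveal even the direction of causation.

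The aim of this paper is to prove identification without a model for the noise. Section 2 defines a class of nonlinear non-anticipative mechanisms with square-integrable kernels. Section 3 contains the central result, an exchange theorem: if two such mechanisms both produce independent residuals, then the residuals stay independent when the two sets of equations are mixed. From it we deduce that independent noise of full support makes interventional distributions identifiable. Section 4 allows hidden confounding and shows that two environments suffice for linear mechanisms or Gaussian noise, if the shift is nondegenerate with uncorrelated coordinates. Section 5 gives consistent estimators and, for the linear model, the minimax rate. Proofs follow the conclusion.

The finite-dimensional identity behind the exchange theorem is known. It is a form of the conservation of directed information (Massey and Massey, 2005; see Weissman et al., 2013, for continuous time), and a similar identity is used for additive noise models by Kpotufe et al. (2014). The new step is a smoothing that transfers it to arbitrary laws on a function space. We add a Gaussian process whose amplitude grows exponentially in time, so that the past is blurred far less than the present. This smoothing almost commutes with the mechanism, uniformly in the law of the noise. The estimate combines the weighted norms of Bielecki (1956) with an entropy calculation in the style of Föllmer (1985).

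## 2. Non-anticipative functional structural equation models

We observe $d=p+1$ curves $Z=(Y,X)$ on $[0,1]$, where $Y$ is the target and $X$ collects $p\ge1$ covariates.

### 2.1 General definition

Let $H=L^2([0,1];\mathbb R^d)$, and let $\mathcal V$ be the set of random elements $N$ of $H$ with $\mathbb E\|N\|^2<\infty$. For a nonempty proper subset $J$ of the coordinates, write $z=(z_{-J},z_J)\in H_{-J}\times H_J$. A random element has *full support* if it falls in every nonempty open set with positive probability. For Gaussian elements this means that the covariance operator is injective.

Put $\pi_tz=1_{[0,t]}z$. A map $b$ between $L^2$ spaces is *non-anticipative* if $\pi_tb(z)=\pi_tb(\pi_tz)$ for all $t$ and $z$. By a *Volterra operator* we mean an operator
$$
(Kg)(t)=\int_0^tk(t,s)g(s)\,ds,\qquad \|K\|_2^2=\int_0^1\!\!\int_0^t|k(t,s)|^2\,ds\,dt<\infty,
$$
with a matrix-valued kernel. Thus $\|\cdot\|_2$ is the Hilbert–Schmidt norm. The operator norm is written $\|\cdot\|$.

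**Definition 2.1.** A *mechanism* is a map $\mathcal T=K\circ b:H\to H$, where $K$ is a Volterra operator and $b:H\to L^2([0,1];\mathbb R^q)$ is non-anticipative and Lipschitz, for some $q\in\mathbb N$. We write $\mathfrak G$ for the set of maps $I-\mathcal T$. A mechanism has *no self-loops* if $\mathcal T_i(z)$ does not depend on $z_i$ for any $i$.

Neither $K$ nor $b$ is assumed known. Feedback between different curves is allowed throughout.

**Lemma 2.2.** *Every element of $\mathfrak G$ is a non-anticipative bi-Lipschitz bijection of $H$, and $\mathfrak G$ is a group under composition.*

**Example 2.3.** Taking $b$ to be the identity gives a system of historical functional linear models (Malfait and Ramsay, 2003) with arbitrary square-integrable coefficients.

**Example 2.4.** Taking $K$ to be integration gives equations such as
$$
Z(t)=\int_0^tf\big(Z(s),Z(s-\tau)\big)\,ds+\epsilon(t),
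$$
with $f$ Lipschitz and $Z=0$ before time zero. The process $\epsilon$, which includes the initial value, may be Brownian, fractional Brownian, a jump process or smooth. The kernels $(t-s)^{\alpha-1}$ with $\alpha>1/2$ give equations of fractional or higher order.

### 2.2 Environments and interventions

A *model* is a pair $(\mathcal T,\epsilon)$, where $\mathcal T$ is a mechanism and $\epsilon\in\mathcal V$. We normalize $\mathcal T(0)=0$ by moving a constant into the noise, and write $\mathcal U=I-\mathcal T$ and $\mathcal S=\mathcal U^{-1}$. A shift $A\in\mathcal V$, independent of $\epsilon$, defines the environment
$$
Z^A=\mathcal T(Z^A)+\epsilon+A,\qquad\text{that is,}\qquad Z^A=\mathcal S(\epsilon+A).
$$
Its law is $P_A$. The observational environment $Z^O=\mathcal S(\epsilon)$ has law $P_O$. Hidden confounding appears as dependence between the coordinates of $\epsilon$.

The risk of a predictor $f$ is $R_A(f)=\mathbb E\|Y^A-f(X^A)\|^2$. Put $\Gamma_A=\mathbb E[A\otimes A]$. For linear $\mathcal T$, centred noise and a linear predictor $\beta$, the decomposition of Kennerberg and Wit (2025) reads
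$$
\sup_{\Gamma_{\tilde A}\preceq\gamma\Gamma_A}R_{\tilde A}(\beta)=R_O(\beta)+\gamma\{R_A(\beta)-R_O(\beta)\}.\tag{1}
$$

An *intervention on $J$* replaces the system by
$$
Z_{-J}=\mathcal T_{-J}(Z)+\epsilon_{-J},\qquad Z_J=\mathcal T^\circ_J(Z)+\xi,\tag{2}
$$
where $\mathcal T^\circ$ is a prescribed mechanism and $\xi$ has a prescribed law and is independent of $\epsilon$. By Lemma 2.2, (2) has a unique solution. The case $\mathcal T^\circ=0$, $\xi=x$ is $\mathrm{do}(Z_J=x)$. Other choices give randomized and dynamic treatment rules.

### 2.3 Example: a system whose causal direction cannot be recovered

Let $(Cz)(t)=t^{-1}\int_0^tz(s)\,ds$ be the running average. This operator is non-anticipative, and it is bounded on $L^2$ by Hardy's inequality. Its kernel is in $L^r$ for every $r<2$, but not in $L^2$.

Let $(\alpha_j,\alpha_j')$, $j\ge1$, be independent centred Gaussian pairs with unit variances and correlation $1/(2j)$. Put
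$$
X(t)=\sum_{j\ge1}\alpha_j\frac{t^{j-1}}{j!},\qquad Y(t)=\sum_{j\ge1}\alpha'_j\frac{t^{j-1}}{j!}.
$$
Since $Ct^{j-1}=t^{j-1}/j$, the process $Y-\frac12CX$ is independent of $X$. Likewise, $X-\frac12CY$ is independent of $Y$. All four processes have full support, because the polynomials are dense. The same law is therefore generated by
$$
\begin{cases}X=\epsilon_X\\ Y=\tfrac12CX+\epsilon_Y\end{cases}
\qquad\text{and by}\qquad
\begin{cases}Y=\epsilon'_Y\\ X=\tfrac12CY+\epsilon'_X,\end{cases}
$$
each with independent noises. Under $\mathrm{do}(X=x)$ the mean of $Y$ is $\frac12Cx$ in the first system and zero in the second.

## 3. Identification from the observational environment

With square-integrable kernels the ambiguity just described cannot occur. The reason is the following theorem, which needs no density or support condition.

**Theorem 3.1 (Exchange of residuals).** *Let $\Phi\in\mathfrak G$, $N\in\mathcal V$ and $N'=\Phi(N)$. Suppose that $N_J$ is independent of $N_{-J}$, and that $N'_J$ is independent of $N'_{-J}$. Then $N'_{-J}$ is independent of $N_J$, and $N'_J$ is independent of $N_{-J}$.*

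We apply it to the map $\Phi=\mathcal U'\circ\mathcal S$, which converts the residuals of one model into those of another. This gives our main identification result.

**Theorem 3.2 (Identification of interventions).** *Let $(\mathcal T,\epsilon)$ and $(\mathcal T',\epsilon')$ be models with the same observational law. Suppose that $\epsilon_J$ is independent of $\epsilon_{-J}$, that $\epsilon'_J$ is independent of $\epsilon'_{-J}$, and that $\epsilon_J$ has full support. Then every intervention on $J$ produces the same law in both models.*

For instance, $J$ may index treatment curves that are continuously adjusted in response to the other curves. The noises within $J$ may be arbitrarily dependent, and so may those outside $J$. Full support plays the role of positivity. It does not require the intervened law to be absolutely continuous with respect to $P_O$. Section 2.3 shows that the exponent $2$ in Definition 2.1 cannot be lowered.

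The theorem permits self-loops, although these cannot themselves be identified. An Ornstein–Uhlenbeck curve, for example, can be viewed as pure noise or as Brownian noise with a self-loop. If self-loops are excluded, the whole model is identified.

**Corollary 3.3.** *Let $(\mathcal T,\epsilon)$ and $(\mathcal T',\epsilon')$ have no self-loops, independent noise coordinates and the same observational law. If $\epsilon$ has full support, then $\mathcal T=\mathcal T'$ and $\epsilon\overset d=\epsilon'$. Hence $P_O$ determines $P_{\tilde A}$ and $R_{\tilde A}(f)$ for every shift $\tilde A\in\mathcal V$ and every predictor $f$.*

In contrast to additive noise models for random vectors (Peters et al., 2014), there are no exceptional cases. Linear Gaussian systems are included, and no faithfulness assumption is made.

## 4. Hidden confounding and two environments

We now allow dependent noise coordinates and suppose that $P_O$ and $P_A$ are both observed. The shift $A$ is unobserved, its law is unknown, and it acts on the target as well as on the covariates. We consider two settings.

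- **(L)** The mechanism is linear, and the noise has any law in $\mathcal V$.
- **(G)** The mechanism is arbitrary, and the noise is Gaussian with any injective covariance.

In both, we require that $\operatorname{Cov}(A)$ is injective and *diagonal*, meaning that different coordinate processes of $A$ are uncorrelated. The covariance in time of each coordinate is otherwise unrestricted.

The exchange theorem reduces (G) to a linear problem.

**Proposition 4.1.** *Let $\Phi\in\mathfrak G$, and let $N$ be Gaussian with injective covariance. If $\Phi(N)$ is Gaussian, then $\Phi$ is affine.*

**Theorem 4.2 (Two environments).** *Let $(\mathcal T,\epsilon,A)$ and $(\mathcal T',\epsilon',A')$ both satisfy (L), or both satisfy (G), and suppose that they generate the same pair $(P_O,P_A)$. Then $\mathcal U'=M\mathcal U$ for an invertible linear operator $M$ that acts on each coordinate separately. Every intervention (2) therefore produces the same law in both models. If neither model has self-loops, then $\mathcal T=\mathcal T'$ and $\epsilon\overset d=\epsilon'$.*

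As in backShift, the confounding is removed by subtracting two covariances. Theorem 3.1 takes the place of the third environment that backShift requires.

Without self-loops, the worst risk over any set of shifts is thus determined by $(P_O,P_A)$. For a linear model with centred noise we have $R_{\tilde A}(\beta)=R_O(\beta)+\mathbb E\|(I,-\beta)\mathcal S\tilde A\|^2$. So, for example, the quantity
$$
\sup_{\mathbb E\|\tilde A\|^2\le\gamma}R_{\tilde A}(\beta)=R_O(\beta)+\gamma\|(I,-\beta)\mathcal S\|^2
$$
is identified. Unlike (1), it covers shifts in all directions.

## 5. Estimation

We observe $n$ independent copies of the complete curves from each environment in use. Their empirical laws are $\hat P_O$ and $\hat P_A$. We write $W_r$ for the Wasserstein distance of order $r$ on $H$, $\mathcal U_\#P$ for an image measure, and $\operatorname{off}(B)$ for an operator $B$ with its $d$ diagonal blocks set to zero.

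### 5.1 Consistent estimation of out-of-sample distributions

Fix $q$, a constant $L$ and a set $\mathcal K$ of Volterra operators that is compact in $\|\cdot\|_2$. For Example 2.4, $\mathcal K$ can be a single point. Let $\mathfrak T$ consist of all mechanisms $Kb$ without self-loops such that $K\in\mathcal K$, $b(0)=0$ and $b$ is $L$-Lipschitz. In setting (L), keep only the linear ones.

Let **(I)** denote the setting of Corollary 3.3, in which the noise coordinates are independent and of full support. For laws $Q_O,Q_A$ define a contrast $\mathsf c(Q_O,Q_A)$ as follows.

- Under (I), it is the $W_2$ distance from $Q_O$ to the set of product measures.
- Under (L), it is $\|\operatorname{off}(\operatorname{Cov}Q_A-\operatorname{Cov}Q_O)\|_2$.
- Under (G), it is the contrast for (L) plus the $W_2$ distance from $Q_O$ to the set of Gaussian measures.

Let $\hat{\mathcal T}_n$ minimize $\mathsf c(\mathcal U_\#\hat P_O,\mathcal U_\#\hat P_A)$ over $\mathfrak T$ to within $1/n$. For a future shift $\tilde A$, let $\check P_{\tilde A}$ be the law of $\hat{\mathcal S}_n(\hat\epsilon+\tilde A)$, where $\hat\epsilon$ is drawn from the fitted observational residuals independently of $\tilde A$.

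**Theorem 5.1.** *Assume (I), (L) or (G), with $\mathcal T\in\mathfrak T$. Almost surely, $\hat{\mathcal T}_n(z)\to\mathcal T(z)$ for all $z\in H$, and for every positive trace-class operator $\Gamma$,*
$$
\sup_{\Gamma_{\tilde A}\preceq\Gamma}W_1(\check P_{\tilde A},P_{\tilde A})\longrightarrow0 .
$$

The operator $\Gamma$ need not be related to any observed shift. It follows that the worst value of $\mathbb E\|Y^{\tilde A}-f(X^{\tilde A})\|$ is estimated uniformly over predictors with a given Lipschitz constant. Plug-in minimizers are then asymptotically worst-risk optimal within that class, for this loss.

### 5.2 The minimax rate in the linear model

Fix $\rho>0$. Let $\mathcal P(\rho)$ consist of the triples $(\mathcal T,\epsilon,A)$ such that:

- $\mathcal T$ is a Volterra operator without self-loops and $\|\mathcal T\|_2\le\rho$;
- $\epsilon$ and $A$ are centred, with $\mathbb E\|\epsilon\|^4\le1$ and $\mathbb E\|A\|^4\le1$;
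- $\Gamma_A$ is diagonal.

No smoothness or nondegeneracy is imposed. For a bounded linear predictor $\beta$, consider the largest increase in risk caused by shifting the covariates:
$$
\mathcal E(\beta)=\sup\{R_{\tilde A}(\beta)-R_O(\beta):\tilde A_Y=0,\ \Gamma_{\tilde A}\preceq\Gamma_A\}
=\|(I,-\beta)\mathcal S\,\Pi_X\Gamma_A^{1/2}\|_2^2 .
$$
Here $\Pi_X$ is the projection onto the covariate coordinates. Replacing $\Gamma_A$ by $\gamma\Gamma_A$ multiplies $\mathcal E$ by $\gamma$, and $\mathcal E$ vanishes at the structural coefficient of $Y$. If $A_Y=0$, then $\mathcal E$ is the observable risk difference in (1). Otherwise the effect of $A_Y$ has to be separated from it.

**Theorem 5.2.** *There are positive constants $c,C,n_0$, depending only on $\rho$, such that for $n\ge n_0$,*
$$
\frac c{\log n}\le\inf_{\hat\beta}\ \sup_{\mathcal P(\rho)}\mathbb E\,\mathcal E(\hat\beta)\le\frac C{\log n}.
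$$

The lower bound uses a square-integrable approximation to the running average of Section 2.3. In a fixed parametric model the usual rate returns. Let $\hat\Delta$ be the empirical second-moment operator of $Z^A$ minus that of $Z^O$.

**Proposition 5.3.** *Let $\mathcal K$ be the closed $\|\cdot\|_2$-ball of radius $\rho$ in a finite-dimensional space of Volterra operators without self-loops. Suppose that $(\mathcal T,\epsilon,A)\in\mathcal P(\rho)$, $\mathcal T\in\mathcal K$ and $\Gamma_A$ is injective. If $\hat K$ minimizes $\|\operatorname{off}\{(I-K)\hat\Delta(I-K)^*\}\|_2$ over $\mathcal K$, then $\|\hat K-\mathcal T\|_2=O_{\mathbb P}(n^{-1/2})$.*

## 6. Conclusion

For the mechanisms of Definition 2.1, independence and full support of the noise processes are enough to identify interventional distributions. Without self-loops they also identify the risk under all shifts. In settings (L) and (G), one shifted environment can replace the independence of the noise.

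Our model excludes instantaneous and anticipating effects, which the linear theory of Kennerberg and Wit (2025) allows. We have not settled identification when the mechanism is nonlinear and the noise is both confounded and non-Gaussian. Rates for nonlinear mechanisms, efficient computation and discretely sampled curves also remain to be studied.

## Supplementary Materials: Proofs

For $\Lambda>0$, let $G$ be multiplication by $e^{\Lambda t}$ and put
$$
\|z\|_\Lambda^2=\|G^{-1}z\|^2=e^{-2\Lambda}\|z\|^2+2\Lambda\int_0^1e^{-2\Lambda t}\|\pi_tz\|^2\,dt .
$$
A non-anticipative $L$-Lipschitz map $b$ satisfies $\|\pi_t(b(z)-b(z'))\|\le L\|\pi_t(z-z')\|$ for every $t$. Hence
$$
\|b(z)-b(z')\|_\Lambda\le L\|z-z'\|_\Lambda .\tag{3}
$$
For a Volterra operator $K$, dominated convergence gives
$$
\kappa(\Lambda)^2:=\|G^{-1}KG\|_2^2=\int_0^1\!\!\int_0^te^{-2\Lambda(t-s)}|k(t,s)|^2\,ds\,dt\longrightarrow0\quad(\Lambda\to\infty).\tag{4}
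$$

### S.1 Proof of Lemma 2.2

By (3) and (4), $Kb$ is a contraction in $\|\cdot\|_\Lambda$ for large $\Lambda$. So $I-Kb$ has a Lipschitz inverse $\mathcal S$, which is non-anticipative as a limit of Picard iterates. The identity $\mathcal S=I+K(b\circ\mathcal S)$ shows that $\mathcal S\in\mathfrak G$. Finally,
$$
(I-K'b')\circ(I-Kb)=I-Kb-K'\{b'\circ(I-Kb)\},
$$
and a sum of mechanisms is a mechanism, by concatenating the kernels. ∎

### S.2 Proof of Theorem 3.1

Write $\Phi=I+Kb$ with $b$ $L$-Lipschitz, and fix $\Lambda$. In this proof the subscripts $1$ and $2$ denote the two groups of coordinates. We write $h$ for differential entropy, $\mathrm{MI}$ for mutual information and $\mathrm{KL}$ for the relative entropy between the laws of two random elements.

**Step 1: Discretize with a delay.** Divide $[0,1]$ into $m$ equal cells, and let $H^m\subset H$ be the $md$-dimensional space of step functions. Let $Dz\in H^m$ be zero on the first cell and, on each later cell, equal to the average of $z$ over the preceding cell. The operator $D$ acts on each coordinate separately, and $Dz\to z$ as $m\to\infty$. By Jensen's inequality, $\|Dz\|\le\|z\|$. Since the weight $e^{-2\Lambda t}$ decreases, also $\|Dz\|_\Lambda\le\|z\|_\Lambda$.

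For $x\in H^m$ put $V(x)=DKb(x)$. The value of $V(x)$ on a cell depends only on the values of $x$ on strictly earlier cells. Consequently the three maps
$$
x\mapsto x+V(x),\qquad x\mapsto(x_1+V_1(x),\,x_2),\qquad x\mapsto(x_1,\,x_2+V_2(x))\tag{5}
$$
are homeomorphisms of $H^m$. By Fubini's theorem they preserve Lebesgue measure.

**Step 2: Add Gaussian noise that grows in time.** Define
$$
e_m^2=\mathbb E\|DN-N\|^2+d/m,\qquad \eta=e_m^{1/2}.
$$
Both quantities tend to zero as $m\to\infty$. For $j=1,2$, let $K_j$ consist of the rows of $K$ in group $j$, and set
$$
B_j=\eta DK_jG,\qquad \Sigma_j=B_jB_j^*+m^{-2}I\quad\text{on }H^m_j .
$$
Let $W$ be centred Gaussian on $H^m$, independent of $N$, with covariance $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)$. Since $\|G^{-1}DG\|\le1$,
$$
\mathbb E\|W\|_\Lambda^2\le\sum_j\|G^{-1}B_j\|_2^2+\frac dm\le\eta^2\kappa(\Lambda)^2+\frac dm.\tag{6}
$$
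For any $g$ we have $DK_jg=B_j(\eta^{-1}G^{-1}g)$, and $B_j^*\Sigma_j^{-1}B_j\preceq I$. Therefore
$$
\langle DKg,\Sigma^{-1}DKg\rangle\le2\eta^{-2}\|g\|_\Lambda^2.\tag{7}
$$
Now define
$$
\chi=DN+W,\qquad \chi'=DN'+W,\qquad \zeta=\chi+V(\chi).
$$
By hypothesis, $\chi_1$ is independent of $\chi_2$, and $\chi'_1$ is independent of $\chi'_2$.

**Step 3: Show that smoothing almost commutes with $\Phi$.** Condition on $N$. Then $\zeta=DN'+W+u(W)$, where
$$
u(w)=DK\{b(DN+w)-b(N)\}.
$$
As in Step 1, $w\mapsto w+u(w)$ is a bijection that preserves Lebesgue measure. If $\varphi$ is the density of $W$, the relative entropy of the conditional law of $\zeta$ with respect to that of $\chi'$ is therefore
$$
\mathbb E_W\log\frac{\varphi(W)}{\varphi(W+u(W))}
=\mathbb E_W\langle\Sigma^{-1}W,u(W)\rangle+\tfrac12\mathbb E_W\langle u(W),\Sigma^{-1}u(W)\rangle .
$$
The map $u$ is Lipschitz, so Gaussian integration by parts turns the first term into $\mathbb E_W\operatorname{div}u(W)$. This vanishes, since the value of $u(w)$ on a cell does not depend on the value of $w$ on that cell.

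Average over $N$, using convexity of relative entropy, and apply (7), (3) and (6):
$$
\begin{aligned}
\mathrm{KL}(\zeta\,\|\,\chi')&\le L^2\eta^{-2}\,\mathbb E\|DN-N+W\|_\Lambda^2\\
&\le L^2\eta^{-2}\{e_m^2+\eta^2\kappa(\Lambda)^2\}=L^2\{e_m+\kappa(\Lambda)^2\}.
\end{aligned}\tag{8}
$$

**Step 4: Use conservation of entropy.** Each $h(\chi_j)$ is finite, since $h(\chi_j)\ge h(W_j)$ and $\chi_j$ has a finite second moment. The maps (5) preserve entropy, so
$$
h(\zeta)=h(\zeta_1,\chi_2)=h(\chi_1,\zeta_2)=h(\chi)=h(\chi_1)+h(\chi_2).
$$
Each $h(\zeta_j)$ is bounded above by the second moment of $\zeta_j$, and is then finite by subadditivity. Hence
$$
\mathrm{MI}(\zeta_1;\chi_2)+\mathrm{MI}(\zeta_2;\chi_1)=h(\zeta_1)+h(\zeta_2)-h(\zeta)=\mathrm{MI}(\zeta_1;\zeta_2)\le\mathrm{KL}(\zeta\,\|\,\chi').\tag{9}
$$
The last step holds because mutual information is the smallest relative entropy with respect to a product law, and the law of $\chi'$ is a product.

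**Step 5: Pass to the limit.** Let $m\to\infty$ with $\Lambda$ fixed. By (6), $\chi\to N$ in mean square. Also $\zeta\to N'$ in mean square, because
$$
\zeta-N'=(\chi-N)+DK\{b(\chi)-b(N)\}+(D-I)Kb(N).
$$
On a Polish space, relative entropy is jointly lower semicontinuous under weak convergence (Dupuis and Ellis, 1997, Lemma 1.4.3). So (8) and (9) give
$$
\mathrm{MI}(N_1';N_2)+\mathrm{MI}(N_2';N_1)\le L^2\kappa(\Lambda)^2 .
$$
The left side does not depend on $\Lambda$, and by (4) it is zero. ∎

### S.3 Proofs of Theorem 3.2 and Corollary 3.3

Put $\Phi=\mathcal U'\circ\mathcal S\in\mathfrak G$, so that $\Phi(\epsilon)\overset d=\epsilon'$. Write $N=\epsilon_{-J}$ and $\mathcal F_t=\sigma(\pi_tN)$, and let $\mu'$ be the law of $\epsilon'_{-J}$. For $x\in H_{-J}$ and $y\in H_J$, put $F(x,y)=\Phi_{-J}(x,y)$. Throughout, $f$ is a bounded continuous function on $H_{-J}$.

**Step 1: Deterministic inputs.** By Theorem 3.1, $F(N,\epsilon_J)$ is independent of $\epsilon_J$. Since $N$ is also independent of $\epsilon_J$,
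$$
\mathbb Ef(F(N,y))=\int f\,d\mu'\tag{10}
$$
for almost every $y$ under the law of $\epsilon_J$. The left side is continuous in $y$. By full support, (10) holds for every $y\in H_J$.

**Step 2: One change of input.** For fixed $y$, the map $F(\cdot,y)$ belongs to the group $\mathfrak G$ of $H_{-J}$. It and its inverse are continuous and non-anticipative, so $\pi_tF(N,y)$ generates $\mathcal F_t$.

Choose a Borel function $\psi_t$ with $\psi_t(\pi_t\epsilon'_{-J})=\mathbb E[f(\epsilon'_{-J})\mid\pi_t\epsilon'_{-J}]$. Since $F(N,y)$ has law $\mu'$,
$$
\mathbb E[f(F(N,y))\mid\mathcal F_t]=\psi_t(\pi_tF(N,y))\quad\text{a.s.}
$$
The right side depends on $y$ only through $\pi_ty$. Thus, if $\pi_ty=\pi_t\tilde y$, the variables $f(F(N,y))$ and $f(F(N,\tilde y))$ have the same integral over every event in $\mathcal F_t$. Summing over a partition gives
$$
\mathbb Ef(F(N,y))=\mathbb Ef(F(N,\tilde y))\tag{11}
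$$
for every simple $\mathcal F_t$-measurable pair $(y,\tilde y)$ with values in the closed subspace $\{\pi_ty=\pi_t\tilde y\}$. By pointwise approximation within this subspace, (11) holds for all $\mathcal F_t$-measurable pairs with values in it.

**Step 3: Adapted inputs.** Let $y$ be a random element such that $\pi_ty$ is $\mathcal F_t$-measurable for every $t$. Put $y^m(t)=y(t-1/m)1_{\{t\ge1/m\}}$. For $0\le r<m$, the elements $\pi_{r/m}y^m$ and $\pi_{(r+1)/m}y^m$ are $\mathcal F_{r/m}$-measurable and agree on $[0,r/m]$. Applying (11) $m$ times gives
$$
\mathbb Ef(F(N,y^m))=\mathbb Ef(F(N,0))=\int f\,d\mu'.
$$
Translation is continuous in $L^2$, so $y^m\to y$ pathwise. Hence $F(N,y)$ has law $\mu'$.

**Step 4: Interventions.** By conditioning, we may take $\xi$ in (2) to be deterministic. Let $Z^\circ$ solve (2) in the first model. By Lemma 2.2 it is a continuous non-anticipative function of $N$, so Step 3 applies to $y=\mathcal U_J(Z^\circ)$. Since $\mathcal U(Z^\circ)=(N,y)$,
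$$
Z^\circ_{-J}-\mathcal T'_{-J}(Z^\circ)=F(N,y)\sim\mu' .
$$
So $Z^\circ$ also solves the intervened equations of the second model, with a noise of the correct law. Uniqueness of the solution proves the theorem.

For the corollary, let $J$ contain all coordinates but $i$, and apply $\mathrm{do}(Z_J=x)$. Equating the means of $Z_i$ gives $\mathcal T_i(x)+\mathbb E\epsilon_i=\mathcal T'_i(x)+\mathbb E\epsilon'_i$ for all $x$. Both mechanisms vanish at zero, so $\mathcal T_i=\mathcal T_i'$. Both noises then have law $\mathcal U_\#P_O$. ∎

### S.4 Proof of Proposition 4.1

After a translation we may assume that $N$ is centred. We rotate two independent copies, as in the classical characterization of the normal law (Kac, 1939). Let $\tilde N$ be an independent copy of $N$, put $c=4/5$ and $s=3/5$, and define
$$
Q(x,\tilde x)=(cx+s\tilde x,\,-sx+c\tilde x).
$$
Because $N$ and $\Phi(N)$ are Gaussian, both $Q(N,\tilde N)$ and $Q(\Phi(N),\Phi(\tilde N))$ have independent halves. The second is the image of the first under $Q\circ(\Phi\times\Phi)\circ Q^{-1}$, which lies in the group $\mathfrak G$ of $H\times H$. By Theorem 3.1, $c\Phi(N)+s\Phi(\tilde N)$ is independent of $N^\dagger=-sN+c\tilde N$.

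Fix $g\in H$ and put $f(x)=\langle\Phi(x)-\mathbb E\Phi(N),g\rangle$. Let $f=\sum_{r\ge1}f_r$ be its Wiener chaos expansion under the law of $N$. Mehler's formula (see Bogachev, 1998) gives
$$
\mathbb E[f(N)\mid N^\dagger]=\sum_r(-s)^rf_r(N^\dagger),\qquad
\mathbb E[f(\tilde N)\mid N^\dagger]=\sum_rc^rf_r(N^\dagger).
$$
The independence just proved implies $cs\{c^{r-1}-(-s)^{r-1}\}f_r=0$ for all $r$. Hence $f_r=0$ for $r\ge2$, and $f$ is a mean-square limit of continuous linear functionals.

It follows that $f(cN+s\tilde N)=cf(N)+sf(\tilde N)$ almost surely. By continuity and full support, $f(cx+s\tilde x)=cf(x)+sf(\tilde x)$ for all $x,\tilde x$. This gives first $f(0)=0$, then $f(cx)=cf(x)$ and $f(sx)=sf(x)$, and then additivity. Being continuous, $f$ is linear. Since $g$ was arbitrary, $\Phi$ is affine. ∎

### S.5 Proof of Theorem 4.2

We use only two properties of the second mechanism:

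1. The operator $\Gamma'=\operatorname{Cov}\mathcal U'(Z^A)-\operatorname{Cov}\mathcal U'(Z^O)$ is diagonal.
2. Under (L), $\mathcal U'$ is linear. Under (G), $\mathcal U'(Z^O)$ is Gaussian.

The map $M=\mathcal U'\circ\mathcal S\in\mathfrak G$ fixes zero. It is linear, trivially under (L) and by Proposition 4.1 under (G). With $\Gamma=\operatorname{Cov}(A)$ we get
$$
\Gamma'=M\{\operatorname{Cov}(\epsilon)+\Gamma\}M^*-M\operatorname{Cov}(\epsilon)M^*=M\Gamma M^* .
$$
Let $N$ be centred Gaussian with covariance $\Gamma$. Both $N$ and $MN$ have independent coordinates. By Theorem 3.1, $(MN)_i$ is independent of $N_j$ for $j\ne i$, so $M_{ij}\Gamma_{jj}=0$. As $\Gamma_{jj}$ has dense range, $M_{ij}=0$.

Thus $\mathcal U'=M\mathcal U$ with $M$ diagonal and invertible, and $\epsilon'\overset d=M\epsilon$. The equations $\mathcal U_{-J}(Z)=\epsilon_{-J}$ and $\mathcal U'_{-J}(Z)=(M\epsilon)_{-J}$ are equivalent, so the intervened laws agree. If there are no self-loops, varying $z_i$ in $\mathcal U'_i(z)=M_{ii}\mathcal U_i(z)$ gives $M_{ii}=I$. ∎

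### S.6 Proof of Theorem 5.1

**Step 1: Compactness.** Let $K_nb_n\in\mathfrak T$. Along a subsequence, $K_n\to K$ and $b_n(z)$ converges weakly for every $z$ in a countable dense set. By the common Lipschitz bound, $b_n(z)$ converges weakly for every $z$. The limit $b$ is non-anticipative and $L$-Lipschitz, with $b(0)=0$. Since $K$ is compact, $K_nb_n(z)\to Kb(z)$ in norm. Linearity and the absence of self-loops pass to the limit, so $Kb\in\mathfrak T$.

**Step 2: Consistency.** Almost surely, $\hat P_e\to P_e$ weakly with convergence of second moments, for each observed environment $e$. This is equivalent to $W_2(\hat P_e,P_e)\to0$ (Villani, 2009, Theorem 6.9). We work on this event. If $\mathcal T_n\to\mathcal T'$ pointwise in $\mathfrak T$, then dominated convergence gives
$$
W_2\big((\mathcal U_n)_\#\hat P_e,\ \mathcal U'_\#P_e\big)\le CW_2(\hat P_e,P_e)+\|\mathcal T_n-\mathcal T'\|_{L^2(P_e)}\to0 .
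$$
The contrast is $W_2$-continuous, and its population value at $\mathcal T$ is zero. Hence its population value is zero at every limit point $\mathcal T'$ of $\hat{\mathcal T}_n$. The product measures and the Gaussian measures are weakly closed. So Corollary 3.3, or the argument of Section S.5, gives $\mathcal T'=\mathcal T$. By Step 1 the whole sequence converges.

**Step 3: Uniformity over shifts.** By Dini's theorem, (4) holds uniformly on $\mathcal K$. The solution maps of $\mathfrak T$ therefore have a common Lipschitz constant $C$. The functions
$$
\delta_n(x)=\|\hat{\mathcal S}_n(x)-\mathcal S(x)\|\le C\|(\hat{\mathcal T}_n-\mathcal T)(\mathcal S(x))\|
$$
are $2C$-Lipschitz and vanish at zero. They converge to zero pointwise, and hence uniformly on compact sets. Moreover,
$$
W_1(\check P_{\tilde A},P_{\tilde A})\le CW_1\big((\hat{\mathcal U}_n)_\#\hat P_O,\ \mathcal U_\#P_O\big)+\mathbb E\,\delta_n(\epsilon+\tilde A),
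$$
where the data are held fixed in the expectation. The first term tends to zero by Step 2. For a finite-rank orthogonal projection $\Pi$ and $r>0$, the second term is at most
$$
2C\,\mathbb E\|(I-\Pi)(\epsilon+\tilde A)\|+\frac{2C}r\,\mathbb E\|\epsilon+\tilde A\|^2+\sup_{x\in\Pi H,\ \|x\|\le r}\delta_n(x).
$$
We have $\mathbb E\|(I-\Pi)\tilde A\|^2\le\operatorname{tr}((I-\Pi)\Gamma)$ and $\mathbb E\|\tilde A\|^2\le\operatorname{tr}\Gamma$. Let $n\to\infty$, and then let $r\to\infty$ and $\Pi\uparrow I$. ∎

### S.7 Proof of Theorem 5.2

We begin with a quantitative version of the iteration argument of Lax (1954) for symmetrizable operators.

**Lemma S.1.** *Let $V$ be a Volterra operator on $H$ with $\|V\|_2\le v$, where $v>0$. Let $\Lambda>0$ and $\omega=v/\sqrt{2\Lambda}$. Then $\|V^r\|\le e^\Lambda\omega^r$ for all $r\ge0$. For every positive trace-class operator $\Gamma$,*
$$
\|V\Gamma^{1/2}\|_2^2\le\frac{v^2\operatorname{tr}\Gamma}{\Lambda}+2ve^{4\Lambda}\|V\Gamma-\Gamma V^*\|_2 .
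$$

*Proof.* Let $k$ be the kernel of $V$, and put
$$
a(t)=\int_0^t|k(t,s)|^2ds,\qquad w(t)=\exp\Big(-2\Lambda v^{-2}\int_0^ta\Big)\in[e^{-2\Lambda},1].
$$
We have $|Vz(t)|^2\le a(t)\|\pi_tz\|^2$ and $\int_s^1wa\le\omega^2w(s)$. By Fubini's theorem, $\int w|Vz|^2\le\omega^2\int w|z|^2$. Iteration gives the first claim.

Put $E=V\Gamma-\Gamma V^*$ and $x_r=\omega^{-2r}\|V^r\Gamma^{1/2}\|_2^2$, so that $0\le x_r\le e^{2\Lambda}\operatorname{tr}\Gamma$. For $r\ge1$,
$$
\operatorname{tr}(V^r\Gamma V^{*r})=\operatorname{tr}(V^{r-1}\Gamma V^{*(r+1)})+\operatorname{tr}(V^{r-1}EV^{*r}).
$$
The Cauchy–Schwarz inequality and the first claim give
$$
x_r\le\tfrac12(x_{r-1}+x_{r+1})+\delta,\qquad \delta=ve^{2\Lambda}\omega^{-2}\|E\|_2 .
$$
So the sequence $x_r+\delta r^2$ is convex, and $x_1\le x_0+x_\ell/\ell+\delta\ell$ for every $\ell\ge1$. Take $\ell=\lceil e^{2\Lambda}\rceil$ to get $x_1\le2\operatorname{tr}\Gamma+2e^{2\Lambda}\delta$, and multiply by $\omega^2$. ∎

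**Step 1: Upper bound.** Constants $C$ below depend only on $\rho$. Write $\Gamma=\Gamma_A$ and $\Delta=\mathcal S\Gamma\mathcal S^*$. Lemma S.1 with $\Lambda=2\rho^2$ gives $\|\mathcal S\|\le2e^{2\rho^2}$. Since $\mathbb E\hat\Delta=\Delta$, the fourth-moment bounds yield $\mathbb E\|\hat\Delta-\Delta\|_2\le Cn^{-1/2}$.

Put $\Pi_Y=I-\Pi_X$. Let $\hat K$ minimize
$$
\|\Pi_Y(I-K)\hat\Delta(I-K)^*\Pi_X\|_2
$$
to within $n^{-1/2}$, over Volterra operators $K$ without self-loops and with $\|K\|_2\le\rho$. It can be chosen measurably from a countable dense subset. Let $\hat\beta$ be the block of $\hat K$ that maps $X$ to $Y$.

Put $M=(I-\hat K)\mathcal S$ and $\Gamma'=M\Gamma M^*$. Comparing $\hat K$ with $\mathcal T$, and using $\Pi_Y\Gamma\Pi_X=0$, we obtain
$$
\|\Pi_Y\Gamma'\Pi_X\|_2\le C\|\hat\Delta-\Delta\|_2+n^{-1/2}.
$$
Both $M-I$ and $M^{-1}-I$ are Volterra operators with $\|\cdot\|_2\le C$. The same is therefore true of $V=M^{-1}\Pi_YM-\Pi_Y$. Since $\Pi_Y$ commutes with $\Gamma$,
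$$
V\Gamma-\Gamma V^*=M^{-1}\big(\Pi_Y\Gamma'\Pi_X-\Pi_X\Gamma'\Pi_Y\big)(M^{-1})^* .
$$
Also $\Pi_YM\Pi_X=\Pi_YMV\Pi_X$. Lemma S.1 now gives
$$
\mathcal E(\hat\beta)=\|\Pi_YM\Pi_X\Gamma^{1/2}\|_2^2\le C\|V\Gamma^{1/2}\|_2^2\le\frac C\Lambda+Ce^{4\Lambda}\big(\|\hat\Delta-\Delta\|_2+n^{-1/2}\big).
$$
Take expectations with $\Lambda=(\log n)/16$.

**Step 2: Lower bound.** It suffices to use one covariate and set the others to zero. Put
$$
(C_nz)(t)=\frac1{t+1/n}\int_0^tz(s)\,ds,\qquad \theta=\frac\rho{\sqrt{\log(1+n)}},\qquad \sigma=\frac1{2(1+\rho)}.
$$
Then $\|\theta C_n\|_2\le\rho$, and $\theta\le1/2$ for large $n$. For the constant function $\mathbf 1$ we have $C_n\mathbf 1=\mathbf 1-\psi$, where $\psi(t)=(1+nt)^{-1}$ and $\|\psi\|^2\le1/n$. Write $\bar\psi=\psi/\|\psi\|$.

Let $(\alpha,\alpha')$ be a standard Gaussian pair with correlation $\theta$. Let $g,g'$ be standard normal variables, independent of each other and of this pair. We define two models.

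- In the first, the only nonzero block of $\mathcal T$ is $\theta C_n$, from $X$ to $Y$. The shift is $A_X=\sigma\alpha\mathbf 1$, $A_Y=\sigma(\alpha'-\theta\alpha)\mathbf 1$.
- In the second, the only nonzero block is $\theta C_n$, from $Y$ to $X$. The shift is $A_Y=\sigma\alpha'\mathbf 1$, $A_X=\sigma(\alpha-\theta\alpha')\mathbf 1$.

In each, take $\epsilon=(I-\mathcal T)Z^O$ with $(Y^O,X^O)=\sigma(g'\bar\psi,g\bar\psi)$. Both models belong to $\mathcal P(\rho)$, and they share the same $P_O$. In the shifted environment, $\sigma^{-1}(Y^A,X^A)$ equals
$$
(\alpha'\mathbf 1+g'\bar\psi-\theta\alpha\psi,\ \ \alpha\mathbf 1+g\bar\psi)
\qquad\text{or}\qquad
(\alpha'\mathbf 1+g'\bar\psi,\ \ \alpha\mathbf 1+g\bar\psi-\theta\alpha'\psi),
$$
respectively. Conditioning on $(\alpha,\alpha')$ shows that the relative entropy per observation is at most $\theta^2\|\psi\|^2\le1/(4n)$. By Pinsker's inequality, the laws of the two full samples are within total variation distance $1/2$.

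For every $\beta$, the losses in the two models satisfy
$$
\mathcal E_1(\beta)+\mathcal E_2(\beta)=\sigma^2\|\theta C_n\mathbf 1-\beta\mathbf 1\|^2+\sigma^2(1-\theta^2)\|\beta\mathbf 1\|^2\ge\tfrac38\sigma^2\theta^2(1-n^{-1/2})^2 .
$$
Integrate this against the minimum of the two sample laws, which has mass at least $1/2$. One of the two expected losses is then at least $c/\log n$. ∎

### S.8 Proof of Proposition 5.3

Keep the notation $\Gamma$ and $\Delta$ from Section S.7. The map $\Theta(K)=\operatorname{off}\{(I-K)\Delta(I-K)^*\}$ is quadratic. By Section S.5, its only zero in $\mathcal K$ is $\mathcal T$. Its derivative at $\mathcal T$ in the direction $\dot K$ is $-\operatorname{off}(B\Gamma+\Gamma B^*)$, where $B=\dot K\mathcal S$.

Suppose that this derivative vanishes. Let $\Pi_i$ be a coordinate projection and put $V=\Pi_iB-B\Pi_i$. Then $V\Gamma-\Gamma V^*$ is the commutator of $\Pi_i$ with $B\Gamma+\Gamma B^*$, which is zero. Letting $\Lambda\to\infty$ in Lemma S.1 gives $V\Gamma^{1/2}=0$, and so $V=0$. Thus $B$ is diagonal. The diagonal blocks of $\dot K=B\mathcal U$ are then those of $B$, and they vanish because $\dot K$ has no self-loops. Hence $\dot K=0$.

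The derivative is therefore injective. By compactness, $\|\Theta(K)\|_2\ge c\|K-\mathcal T\|_2$ on $\mathcal K$, for some $c>0$ depending on the model. Finally,
$$
\|\Theta(\hat K)\|_2\le2(1+\rho)^2\|\hat\Delta-\Delta\|_2=O_{\mathbb P}(n^{-1/2}).\qquad∎
$$
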